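\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\IO}{\mathcal{I}_{ORSS}}
\newcommand{\IR}{\mathcal{I}_{RSS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\sc Sorting a Ranked Set Sample Loses at Most 23\% of Its Fisher Information}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Many procedures for ranked set sampling (RSS), including recent L-estimators of quantiles, sort the measurements and discard their rank labels. We ask how much information this step destroys. For balanced RSS with perfect ranking, $m$ cycles and set size $k$, we give an explicit formula that determines the Fisher information of the sorted sample to within a factor $1+0.3/m$, for every $k$ and every regular model. A second error bound covers large sets with as few as one cycle. The sorted sample always retains at least the fraction
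$\kappa=\min_{x>0}x/\{(1+x)(1-e^{-x})\}=0.7701\ldots$
of the information in the labelled sample, and this constant is best possible for every $m$. We then prove that the pooled empirical $p$th quantile is asymptotically minimax, with the exact constant, among all functions of the sorted sample whenever $mkp(1-p)\to\infty$. For fixed $k$ and $p$, this optimality extends to imperfect ranking, even when the ranking mechanism is known.
\end{abstract}
\noindent{\bf Keywords:} Fisher information; L-moments; minimax estimation; ordered ranked set sample; population quantiles.

\section{Introduction}

Ranked set sampling \citep{mcintyre} uses cheap comparisons between units to decide which units to measure. Each observation therefore has two parts: a measured value, and a label recording the rank of the unit in its set. Sorting the values and dropping the labels gives the ordered ranked set sample (ORSS), which has been used for confidence intervals and for linear estimation \citep{bl06b,bl08}.

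Recently, \citet{jzm} proposed Stigler-type and Harrell--Davis estimators of quantiles under RSS. One of their two families is built directly on the ORSS. The other combines $k$ components indexed by rank stratum, but each component is again a fixed linear combination of the pooled order statistics. Thus none of these estimators uses the label of any observation. This raises two questions. How much is lost with the labels? And how well can a quantile be estimated from what remains?

The information in the labelled sample is well understood \citep{stokes,chen00a}, and labels are known to help in estimating a distribution function \citep{dz}. The sorted sample is harder to study because its likelihood is a permanent. \citet{bl06a} derived its Fisher information for location-scale families and compared it with that of RSS in logistic, normal and exponential examples. In general, a random permutation of the data cannot increase information \citep{hjs}. We know of no earlier bound on the size of the loss that holds across models and designs.

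Related work concerns unordered samples outside RSS. \citet{hnw} and \citet{lh} bound the divergence between such a sample and an i.i.d.\ one, using a spectrum that in our setting is that of the operator $M$ below. For two distributions with full support on a finite alphabet, \citet{shvets} shows that the likelihood ratio between neighbouring compositions is nearly linear in the histogram, with coefficients determined by the fixed-composition covariance. Our leading term has the same form. Here, however, the sample space is continuous, the likelihood ratios between strata are unbounded, and the number of strata may equal the sample size. We handle this by exchanging pairs of observations, which avoids the permanent and gives bounds that are uniform in $k$.

Section~\ref{sec2} fixes notation, and Section~\ref{sec3} reviews the labelled sample. Section~\ref{sec4} determines the information in the ORSS and the largest possible loss. Section~\ref{sec5} treats quantile estimation under perfect and imperfect ranking. Section~\ref{sec6} evaluates the bounds for some small designs, and Section~\ref{sec7} discusses what remains open.

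\section{Ranked Set Sampling}\label{sec2}

Let $k\ge2$, $m\ge1$ and $n=mk$. A balanced ranked set sample from a continuous CDF $F$ consists of independent variables $Y_{ri}$, $1\le r\le k$, $1\le i\le m$. Ranking is perfect until Section~\ref{sec:imp}, so $Y_{ri}$ is distributed as the $r$th smallest of $k$ draws from $F$. The ORSS is the sorted sample $Y^*_{(1)}\le\cdots\le Y^*_{(n)}$. The variable $U_{ri}=F(Y_{ri})$ has CDF and density
\[
g_r(u)=\Pr\{\Bin(k,u)\ge r\},\qquad b_r(u)=k\binom{k-1}{r-1}u^{r-1}(1-u)^{k-r}.
\]
For fixed $u$, the numbers $b_r(u)/k$ are the probabilities of $R_u=1+\Bin(k-1,u)$. For $r<s$, the ratio $b_s/b_r$ is increasing. We write
\[
v(u)=u(1-u),\qquad \omega(u)=\{1+kv(u)\}^{-1/2},
\]
and, for $1\le j<k$,
\begin{equation}\label{eq:e}
e_j(u)=(k-j)\,u\,b_j(u)=j\,(1-u)\,b_{j+1}(u).
\end{equation}
Integrals without limits are over $(0,1)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

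We need two classical variance inequalities. The inequality of \citet{es}, applied to the Bernoulli summands of $R_u$, gives
\begin{equation}\label{eq:P1}
k\Var(\gamma_{R_u})\le\sum_{j=1}^{k-1}e_j(u)(\gamma_{j+1}-\gamma_j)^2,\qquad \gamma\in\mathbb R^k.
\end{equation}
The Jacobi operator $\gamma\mapsto-(vb_r\gamma')'/b_r$ has eigenvalues $l(l+k)$, $l\ge0$, so for Lipschitz $\gamma$,
\begin{equation}\label{eq:P2}
(k+1)\Var\,\gamma(U_{r1})\le\int v\,b_r\,\gamma'^2 .
\end{equation}
We use both in their dual forms.

\begin{lemma}\label{lem:dual}
(a) Fix $u\in(0,1)$. If $\sum_rb_ra_r=0$ and $\Phi_j=\sum_{r\le j}b_ra_r$, then
$\sum_{j<k}\Phi_j^2/e_j\le\sum_rb_ra_r^2$.

(b) If $\Gamma$ is absolutely continuous on $[0,1]$ and $\Gamma(0)=\Gamma(1)=0$, then
$k\int\Gamma^2/(vb_r)\le\int\Gamma'^2/b_r$.
\end{lemma}

\begin{proof}
(a) Choose $\gamma$ with $\gamma_j-\gamma_{j+1}=\Phi_j/e_j$ and $\sum_rb_r\gamma_r=0$. Summation by parts, the Cauchy--Schwarz inequality and \eqref{eq:P1} give
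\[
\sum_j\Phi_j^2/e_j=\sum_rb_ra_r\gamma_r\le\Bigl(\sum_rb_ra_r^2\Bigr)^{1/2}\Bigl(\sum_j\Phi_j^2/e_j\Bigr)^{1/2}.
\]
(b) Choose $\gamma$ with $\gamma'=\mathbf 1_{[\eta,1-\eta]}\Gamma/(vb_r)$ and $\int b_r\gamma=0$. Argue in the same way from $\int\Gamma\gamma'=-\int\Gamma'\gamma$ and \eqref{eq:P2}, and let $\eta\downarrow0$.
\end{proof}

\section{Fisher Information in the Labelled Sample}\label{sec3}

A \emph{regular model} is a one-parameter family $\{F_\theta\}$ of continuous CDFs that is differentiable in quadratic mean at $F=F_0$, with nonzero score. Write the score as $h(F(y))$, so that $h\in L^2(0,1)$ and $\int h=0$, and put $H(u)=\int_0^uh$. Bounds for information matrices follow by applying our results in each direction.

Any statistic of a model that is differentiable in quadratic mean has a model with the same property, and its score is the conditional expectation of the original score \citep{ly}. Applied to an order statistic, this shows that the score of stratum $r$ is
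\begin{equation}\label{eq:score}
S_r(u)=h(u)+(r-1)\frac{H(u)}u-(k-r)\frac{H(u)}{1-u}
=h(u)+\frac{H(u)}{v(u)}\,(r-\E R_u).
\end{equation}
Since $\Var R_u=(k-1)v(u)$, we recover the formula of \citet{stokes} and \citet{chen00a}:
\begin{equation}\label{eq:I}
\IR=nI_k,\qquad I_k=\int h^2+(k-1)\int\frac{H^2}{v}.
\end{equation}
Let $P_0,P_1,\ldots$ be the orthonormal Legendre polynomials on $(0,1)$ and let $h_j=\int hP_j$. Up to normalization, the $h_j$ are the L-moments of the score \citep{hosking}. Legendre's equation $(vP_j')'=-j(j+1)P_j$ gives $\int H^2/v=\sum_{j\ge1}h_j^2/\{j(j+1)\}$, as in \citet{ad}. Hence
\begin{equation}\label{eq:Ispec}
I_k=\sum_{j\ge1}\Bigl\{1+\frac{k-1}{j(j+1)}\Bigr\}h_j^2 .
\end{equation}

\section{Fisher Information in the Ordered Sample}\label{sec4}

Consider the Bernstein--Durrmeyer operator $M\phi=k^{-1}\sum_rb_r\int b_r\phi$ on $L^2(0,1)$. It satisfies \citep{derriennic}
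\[
MP_j=\lambda_{k,j}P_j,\qquad
\lambda_{k,j}=\prod_{i=1}^j\frac{k-i}{k+i}\quad(j<k),\qquad \lambda_{k,j}=0\quad(j\ge k).
\]
Let $\phi$ be the solution of $\phi-M\phi=h$ with $\int\phi=0$, and let $J_k=\int h\phi$. Explicitly,
\begin{equation}\label{eq:J}
\phi=h+\sum_{j=1}^{k-1}\frac{\lambda_{k,j}}{1-\lambda_{k,j}}\,h_jP_j,\qquad
J_k=\sum_{j\ge1}\frac{h_j^2}{1-\lambda_{k,j}} .
\end{equation}
We will show that the information $\IO$ in the ORSS is close to $nJ_k$.

\subsection{Exchanging pairs of observations}

For arrays $a=(a_1,\ldots,a_k)$ with $a_r\in L^2(b_r)$, define
\[
\langle a,\tilde a\rangle=\frac1k\sum_r\int b_ra_r\tilde a_r,\qquad T(a)=\sum_{r,i}a_r(U_{ri}).
\]
Let $\mathcal D$ be the closed subspace of arrays with $\int b_ra_r=0$ for all $r$ and $\sum_rb_ra_r=0$ almost everywhere. Every array of the form $\gamma(u)+c_r$ is orthogonal to $\mathcal D$. Let $\mathcal O$ be the $\sigma$-field of the ORSS, and put
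\[
\Delta(a)=\E\bigl(\E[T(a)\mid\mathcal O]^2\bigr),\qquad a\in\mathcal D.
\]

Set $A_r=\phi-\int b_r\phi$ and $a=S-A$. Both $k^{-1}\sum_rb_rA_r$ and $k^{-1}\sum_rb_rS_r$ equal $h$, so $a\in\mathcal D$ and $\langle A,a\rangle=0$. Also $\|A\|^2=\int\phi(\phi-M\phi)=J_k$. The statistic $T(A)=\sum_{r,i}\phi(U_{ri})$ is $\mathcal O$-measurable and is uncorrelated with $T(a)$. The score of the ORSS is $T(A)+\E[T(a)\mid\mathcal O]$, and therefore
\begin{equation}\label{eq:decomp}
\IO=nJ_k+\Delta(a),\qquad \|a\|^2=I_k-J_k .
\end{equation}
Jensen's inequality gives only $\Delta(a)\le n\|a\|^2$. The next lemma gives bounds that do not depend on $m$.

\begin{lemma}\label{lem:swap}
Let $a\in\mathcal D$. For $r\ne s$, let $\beta_{rs}$ be a probability density and let $\alpha_{rs}$ be an integrable function with $\int\alpha_{rs}=0$. Suppose that
\begin{equation}\label{eq:flow}
b_ra_r=\sum_{s\ne r}(\alpha_{rs}-\alpha_{sr}),\qquad r=1,\ldots,k,
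\end{equation}
and that
\[
w_{rs}(x,y)=\frac{\alpha_{rs}(x)\beta_{rs}(y)-\beta_{rs}(x)\alpha_{rs}(y)}{b_r(x)b_s(y)}
\]
belongs to $L^2(b_r\otimes b_s)$. Put $D_{rs}(x,y)=w_{rs}(x,y)-\alpha_{rs}(x)/b_r(x)+\alpha_{rs}(y)/b_s(y)$. Then, with norms taken in these $L^2$ spaces, $\|D_{rs}\|\le\|w_{rs}\|$ and
\[
\Delta(a)\le\sum_{r<s}\bigl(\|D_{rs}\|+\|D_{sr}\|\bigr)^2 .
\]
\end{lemma}

\begin{proof}
The numerator of $w_{rs}$ is antisymmetric, and its denominator is the joint density of $(U_{ri},U_{si'})$. Thus $w_{rs}(U_{ri},U_{si'})$ is orthogonal to every bounded symmetric function of the sample, and its conditional expectation given $\mathcal O$ is zero.

Its conditional means given $x$ and given $y$ are $\alpha_{rs}(x)/b_r(x)$ and $-\alpha_{rs}(y)/b_s(y)$. So $D_{rs}$ is the degenerate part of $w_{rs}$ in the decomposition of \citet{hoeffding}, and $\|D_{rs}\|\le\|w_{rs}\|$. By \eqref{eq:flow},
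\[
\frac1m\sum_{r\ne s}\sum_{i,i'}w_{rs}(U_{ri},U_{si'})=T(a)+\frac1m\sum_{r\ne s}\sum_{i,i'}D_{rs}(U_{ri},U_{si'}).
\]
Conditioning on $\mathcal O$ shows that $\Delta(a)$ is at most the second moment of the last term. Degenerate terms attached to different pairs of observations are orthogonal, and each pair of strata contributes $m^2$ pairs of observations. This gives the bound.
\end{proof}

\begin{theorem}\label{thm:main}
For every regular model and all $m\ge1$, $k\ge2$,
\[
nJ_k\ \le\ \IO\ \le\ nJ_k+k\,(I_k-J_k).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:decomp}, it suffices to prove $\Delta(a)\le k\|a\|^2$. In Lemma~\ref{lem:swap}, take $\alpha_{j,j+1}=\Phi_j=\sum_{r\le j}b_ra_r$ and let all other $\alpha_{rs}$ vanish. Let $\beta=\beta_{j,j+1}$ be the Beta$(j+1,k-j+1)$ density. Then
\begin{equation}\label{eq:D}
D_{j,j+1}(x,y)=\frac{\Phi_j(x)}{b_j(x)}\Bigl\{\frac{\beta(y)}{b_{j+1}(y)}-1\Bigr\}
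-\Bigl\{\frac{\beta(x)}{b_j(x)}-1\Bigr\}\frac{\Phi_j(y)}{b_{j+1}(y)} .
\end{equation}
The ratios $\beta/b_{j+1}$ and $\beta/b_j$ are proportional to $1-u$ and $u$. The formula for the variance of a Beta law therefore gives
\[
\int\Bigl(\frac\beta{b_{j+1}}-1\Bigr)^2b_{j+1}=\frac{j+1}{(k-j)(k+2)},\qquad
\int\Bigl(\frac\beta{b_j}-1\Bigr)^2b_j=\frac{k-j+1}{j(k+2)} .
\]
Combining these with \eqref{eq:e} and \eqref{eq:D},
\[
\|D_{j,j+1}\|\le\Bigl(\frac{j+1}{k+2}\int\frac{u\,\Phi_j^2}{e_j}\Bigr)^{1/2}
+\Bigl(\frac{k-j+1}{k+2}\int\frac{(1-u)\Phi_j^2}{e_j}\Bigr)^{1/2}
\le\Bigl(\int\frac{\Phi_j^2}{e_j}\Bigr)^{1/2}.
\]
The last step is the Cauchy--Schwarz inequality, since the two fractions sum to one. By Lemma~\ref{lem:dual}(a), $\sum_j\int\Phi_j^2/e_j\le k\|a\|^2$. In particular all the kernels are square integrable, and Lemma~\ref{lem:swap} completes the proof.
\end{proof}

\begin{remark}
The proof also identifies the score. Up to an orthogonal error of variance at most $k(I_k-J_k)$, the derivative of the logarithm of the permanent is $\sum_i\phi(F(Y^*_{(i)}))$. By \eqref{eq:J}, each summand is the score for simple random sampling plus a polynomial in $F$ of degree less than $k$.
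\end{remark}

\subsection{Large sets and few cycles}

For $m=1$, the upper bound in Theorem~\ref{thm:main} is just $\IR$. To improve it, we exchange each observation with many strata at once. Near the level $u$, about $1/\omega(u)$ strata overlap substantially. The following partition of unity spreads the exchanges over them.

\begin{lemma}\label{lem:part}
There are nonnegative Lipschitz functions $\chi_1,\ldots,\chi_k$ on $[0,1]$ such that, almost everywhere,
\[
\sum_s\chi_s=1,\qquad\sum_s\chi_s^2\le C\omega,\qquad\sum_s\chi_s'^2\le Ck\omega/v .
\]
Each $\chi_s$ vanishes outside an interval $[x_s,y_s]$, where $g_s(x_s)\ge c$ if $s\ge2$ and $1-g_s(y_s)\ge c$ if $s\le k-1$.
\end{lemma}

\begin{proof}
Put $z=1+(k-1)u$, $d=3/(4\omega)$, $t_s=(1-|s-z|/d)_+$ and $\chi_s=t_s/\sum_lt_l$. At most $5/(2\omega)$ of the $t_s(u)$ are nonzero. Since $1/2\le1/(2\omega)\le k-1$, at least $1/(4\omega)$ indices $s\in\{1,\ldots,k\}$ satisfy $|s-z|\le1/(2\omega)$, and each of them has $t_s\ge1/3$. Hence $\sum_lt_l\ge1/(12\omega)$. Also $|t_s'|\le(k+|d'|)/d\le2k\omega$. It follows that $\chi_s\le12\omega$ and $|\chi_s'|\le Ck\omega^2$. The displayed bounds follow, because $k\omega^2\le1/v$.

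Let $[x_s,y_s]$ be the smallest closed interval containing $\{\chi_s>0\}$. By symmetry and continuity, it remains to show that $\Pr\{\Bin(k,u)\ge s\}\ge c$ whenever $s\le k$ and
\begin{equation}\label{eq:range}
2\le s\le1+ku+\tfrac34\sqrt{1+kv}.
\end{equation}
Let $B$ be a large absolute constant. If $kv\ge B$, then $s\le ku+\sqrt{kv}$ and the Berry--Esseen theorem applies. If $kv<B$ and $u\ge1/2$, the probability is at least $u^k\ge e^{-4B}$. If $kv<B$ and $u<1/2$, then \eqref{eq:range} gives $s\le C$ and $ku\ge1/6$. The probability is then at least $(ku/s)^s(1-u)^k\ge(6s)^{-s}e^{-4B}$.
\end{proof}

\begin{theorem}\label{thm:local}
For every regular model and all $m\ge1$, $k\ge2$,
\[
0\le\frac{\IO}{n}-J_k\le\frac Cm\,(k-1)\int\frac{H^2}{v}\,\omega .
\]
\end{theorem}

\begin{proof}
Let $\Gamma_r(u)=\int_0^ub_ra_r$. Then $\Gamma_r(0)=\Gamma_r(1)=0$ and $\sum_r\Gamma_r=0$. The functions $\alpha_{rs}=(\chi_s\Gamma_r)'$ therefore integrate to zero and satisfy \eqref{eq:flow}. Let $\beta_{rs}$ be the density $b_s$ conditioned on $[0,x_s]$ if $r<s$, and on $[y_s,1]$ if $r>s$. By Lemma~\ref{lem:part}, $\int\beta_{rs}^2/b_s\le1/c$.

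For almost every $(x,y)$ with $\alpha_{rs}(x)\beta_{rs}(y)\ne0$, we have $(s-r)(x-y)\ge0$, and hence $b_r(y)b_s(x)\ge b_r(x)b_s(y)$. Consequently
\[
\|w_{rs}\|^2\le2\iint\alpha_{rs}(x)^2\beta_{rs}(y)^2\Bigl\{\frac1{b_r(x)b_s(y)}+\frac1{b_r(y)b_s(x)}\Bigr\}dx\,dy
\le\frac4c\int\frac{\alpha_{rs}^2}{b_r}.
\]
Lemmas~\ref{lem:swap} and~\ref{lem:part} now give
\begin{equation}\label{eq:N}
\Delta(a)\le Ck(N_0^2+N_1^2),\qquad N_0=\|\sqrt\omega\,a\|,\quad N_1^2=\sum_r\int\frac{\omega\,\Gamma_r^2}{v\,b_r}.
\end{equation}
Here $N_1$ is finite by Lemma~\ref{lem:dual}(b).

To compare $N_1$ with $N_0$, note that
\begin{equation}\label{eq:slow}
\frac{|\omega'|}{\omega}\le\frac{k}{2(1+kv)}\le\frac14\sqrt{\frac kv}.
\end{equation}
Apply Lemma~\ref{lem:dual}(b) to $\sqrt\omega\,\Gamma_r$ and average over $r$. By \eqref{eq:slow}, this gives $N_1\le N_0+N_1/8$, so $N_1\le8N_0/7$.

To bound $N_0$, consider the array $\tilde a_r=(\omega\Gamma_r)'/b_r$. By \eqref{eq:slow},
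\[
\|(\tilde a-\omega a)/\sqrt\omega\|\le N_1/4\le2N_0/7 .
\]
Thus $\tilde a$ is square integrable, and it lies in $\mathcal D$. It is therefore orthogonal to $A$ and to the array with all entries equal to $h$. Hence
\[
\tfrac57N_0^2\le\langle a,\tilde a\rangle=\langle S-h,\tilde a\rangle\le\tfrac97N_0\,\|\sqrt\omega\,(S-h)\| .
\]
By \eqref{eq:score}, $\|\sqrt\omega\,(S-h)\|^2=(k-1)\int\omega H^2/v$. Substituting in \eqref{eq:N} and \eqref{eq:decomp} proves the theorem.
\end{proof}

\subsection{The largest possible loss}

Define
\[
\kappa_k=\min_{j\ge1}\frac{j(j+1)}{\{j(j+1)+k-1\}(1-\lambda_{k,j})},\qquad
\kappa=\min_{x>0}\frac{x}{(1+x)(1-e^{-x})}.
\]
The second minimum is attained at the positive root $x_*=1.7932\ldots$ of $e^x=1+x+x^2$, and $\kappa=0.7701\ldots$. The same scalar minimization arises when gradient flow is compared with ridge regression \citep{akt}.

\begin{theorem}\label{thm:kappa}
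For every regular model and all $m\ge1$, $k\ge2$,
\[
\frac{\IO}{\IR}\ge\frac{J_k}{I_k}\ge\kappa_k\ge\kappa,\qquad
1\le\frac{\IO}{nJ_k}\le1+\frac{\kappa_k^{-1}-1}{m}<1+\frac{0.3}m .
\]
For each fixed $k$, the infimum of $\IO/\IR$ over $m$ and regular models is $\kappa_k$. For each fixed $m$, including $m=1$, its infimum over $k$ and regular models is $\kappa$.
\end{theorem}

\begin{proof}
Comparing \eqref{eq:Ispec} and \eqref{eq:J} term by term gives $J_k\ge\kappa_kI_k$. To prove $\kappa_k\ge\kappa$, fix $j$ and put $x=j(j+1)/(k-1)$. The $j$th ratio in the definition of $\kappa_k$ is $x/\{(1+x)(1-\lambda_{k,j})\}$. If $x>7/2$, it exceeds $7/9>\kappa$. If $x\le7/2$, then with $q=k-1$,
\[
j(j+1)q+6j^2\le\tfrac72q^2+21q-6\le6k^2,
\]
because $\frac52q^2-9q+12>0$. In particular $j<k$. Using $\operatorname{artanh}t\le t+t^3/\{3(1-t^2)\}$, we obtain
\begin{equation}\label{eq:lambda}
\frac{j(j+1)}k\le-\log\lambda_{k,j}=2\sum_{i=1}^j\operatorname{artanh}\frac ik
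\le\frac{j(j+1)}k\Bigl\{1+\frac{j(j+1)}{6(k^2-j^2)}\Bigr\}\le x .
\end{equation}
Thus $1-\lambda_{k,j}\le1-e^{-x}$, and the ratio is at least $\kappa$. The stated inequalities now follow from Theorem~\ref{thm:main}.

For sharpness, take the densities $1+\theta P_j$ on $(0,1)$, for which $h=P_j$. If $k$ is fixed, choose the minimizing $j$ and let $m\to\infty$. If $m$ is fixed, let $k\to\infty$ and choose $j$ with $j(j+1)/(k-1)\to x_*$. Then $I_k\to1+1/x_*$, and $J_k/I_k\to\kappa$ by \eqref{eq:lambda}. It remains to show that the error in Theorem~\ref{thm:local} tends to zero.

Since $|P_j|\le\sqrt{2j+1}$, we have $H^2\le4(2j+1)v^2$. For $B>0$, the set $\{kv\le B\}$ has length at most $4B/k$. Splitting the integral there gives
\[
(k-1)\int\frac{H^2}v\,\omega\le\frac{16(2j+1)B^2}{k}+\frac{I_k}{\sqrt B}.
\]
As $j=O(\sqrt k)$, the claim follows on letting $k\to\infty$ and then $B\to\infty$.
\end{proof}

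\begin{remark}
No information is lost exactly when $T(S)$ is a symmetric function of the sample. By \eqref{eq:score}, this happens exactly when $H/v$ is constant, as in the logistic location model. For any fixed model, the relative loss vanishes as $k\to\infty$. Indeed, $k(1-\lambda_{k,j})\to j(j+1)$ for each $j$, so Fatou's lemma gives $J_k/I_k\to1$.
\end{remark}

\section{Quantile Estimation from the Ordered Sample}\label{sec5}

Fix $p\in(0,1)$ and put
\[
\zeta_p(F)=F^{-1}(p),\qquad r_p=\lceil np\rceil,\qquad\sigma_p^2=\frac1k\sum_rg_r(p)\{1-g_r(p)\}.
\]
For fixed $k$ and a density $f$ that is positive and continuous at $\zeta_p$, the pooled empirical quantile $Y^*_{(r_p)}$ has asymptotic variance $\sigma_p^2/\{nf(\zeta_p)^2\}$ \citep{chen00b,jzm}. The upper bounds of Section~\ref{sec4} yield a matching lower bound for all functions of the ORSS.

\subsection{A least favourable family}\label{sec:lf}

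Take $\phi=\mathbf 1_{[0,p]}-p$. The corresponding score and its integral are
\begin{equation}\label{eq:H}
h=\mathbf 1_{[0,p]}-\frac1k\sum_rg_r(p)\,b_r,\qquad
H(u)=\frac1k\sum_rg_r(u\wedge p)\{1-g_r(u\vee p)\}.
\end{equation}
Thus $|h|\le1$, $J_k=H(p)=\sigma_p^2$, and $0<H(u)\le\min(u,1-u,\sigma_p^2)$ on $(0,1)$. The map $u\mapsto\int_p^udt/H(t)$ is a bijection from $(0,1)$ to $\mathbb R$. Its inverse $L$ is a CDF with density $H\circ L$. Given any continuous CDF $F_0$, define
\begin{equation}\label{eq:family}
F_\theta=\Lambda_\theta\circ F_0,\qquad\Lambda_\theta(u)=L\{L^{-1}(u)+\theta\}.
\end{equation}
On the scale $x=L^{-1}(F_0(y))$, this is the location family $L(x+\theta)$. Its log-density is Lipschitz, with $(\log H\circ L)'=h\circ L$. The family is therefore regular at every $\theta$, with the same function $h$, and $\IO$ does not depend on $\theta$. Moreover,
\begin{equation}\label{eq:ratio}
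e^{-|\theta|}\le\Lambda_\theta'(u)=\frac{H(\Lambda_\theta(u))}{H(u)}\le e^{|\theta|}.
\end{equation}

\begin{proposition}\label{prop:lf}
In the family \eqref{eq:family}, $\IO=n\sigma_p^2(1+\varepsilon)$, where
\[
0\le\varepsilon\le\frac1m\min\Bigl\{\kappa_k^{-1}-1,\ \frac{C}{\sqrt{1+kp(1-p)}}\Bigr\}.
\]
If $(m,k,p)$ varies so that $np(1-p)\to\infty$, then $\varepsilon\to0$ and $n\sigma_p^2\to\infty$.
\end{proposition}

\begin{proof}
The first bound is Theorem~\ref{thm:kappa}. For the second, by Theorem~\ref{thm:local} it suffices to show
\begin{equation}\label{eq:goal}
(k-1)\int\omega H^2/v\le C\omega(p)\sigma_p^2 .
\end{equation}
On $[p/2,(1+p)/2]$ we have $v\ge v(p)/2$, so $\omega\le\sqrt2\,\omega(p)$. This interval contributes at most $\sqrt2\,\omega(p)I_k\le\sqrt2\,\omega(p)\sigma_p^2/\kappa$.

For $u\le p$, formula \eqref{eq:H} says that $kH(u)=\E Z_+$, where $Z$ is a $\Bin(k,u)$ variable minus an independent $\Bin(k,p)$ variable. Take $u=p/2$ and use $z_+\le(z+\mu)^2/(4\mu)$ with $\mu=kp/2$. This gives $H(p/2)\le3/(4k)$. On $[0,p]$, the function $h(u)=1-\E g_{R_u}(p)$ is increasing, so $H$ is convex there. Hence, for $u\le p/2$,
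\[
H(u)^2\le\frac{4u^2}{p^2}H(p/2)^2\le\frac{3u^2\sigma_p^2}{kp^2}.
\]
On $[0,p/2]$ we have $v\ge u/2$, and $u\omega(u)$ is increasing. This interval therefore contributes at most $\frac32\omega(p/2)\sigma_p^2\le C\omega(p)\sigma_p^2$. The interval $[(1+p)/2,1]$ is symmetric, and \eqref{eq:goal} follows.

Since $m/\omega(p)\ge\sqrt{nv(p)}$, we have $\varepsilon\to0$ when $nv(p)\to\infty$. Finally, at $u=p$ the variable $Z$ is symmetric, with $\E Z^2=2kv(p)$ and $\E Z^4\le\E Z^2+3(\E Z^2)^2$. H\"older's inequality $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}$ gives
$n\sigma_p^2\ge nv(p)/\sqrt{1+6nv(p)}\to\infty$.
\end{proof}

\begin{remark}\label{rem:unb}
Let $F_0(y)=p$. In the family \eqref{eq:family}, $F_\theta(y)$ has derivative $\sigma_p^2$ at $\theta=0$, and the likelihood ratios are bounded for bounded $\theta$. By the Cram\'er--Rao inequality, any function of the ORSS that is unbiased for $F(y)$ for all continuous $F$ has variance at least $\sigma_p^2/\{n(1+\varepsilon)\}$ at $F_0$. The pooled empirical CDF has variance $\sigma_p^2/n$. At every sample size, it is thus within a factor $1+0.3/m$ of the best such estimator.
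\end{remark}

\subsection{Minimaxity of the pooled empirical quantile}

Let $\mathcal F_\delta$ be the set of CDFs $F$ with $e^{-\delta}\le dF/dF_0\le e^{\delta}$. We measure error mainly by $\{F(\widehat\zeta)-p\}^2$, which requires no smoothness or moment assumptions on $F$.

\begin{theorem}\label{thm:minimax}
(a) Let $F_0$ be continuous and $0<\delta\le1$. For all $m$, $k$, $p$ and every function $\widehat\zeta$ of the ORSS,
\begin{equation}\label{eq:lower}
\sup_{F\in\mathcal F_\delta}\E_F\{F(\widehat\zeta)-p\}^2\ge\frac{\sigma_p^2}{n}\cdot\frac{e^{-4\delta}}{1+\varepsilon+\pi^2/(\delta^2n\sigma_p^2)} .
\end{equation}
If $F_0$ has a density bounded by $\bar f$ between its quantiles of orders $p\pm\delta\sigma_p^2$, the same lower bound holds for $\bar f^{\,2}\sup_{F\in\mathcal F_\delta}\E_F\{\widehat\zeta-\zeta_p(F)\}^2$.

(b) Along any sequence $(m,k,p)$ with $np(1-p)\to\infty$,
\[
\inf_{\widehat\zeta}\sup_F\E_F\{F(\widehat\zeta)-p\}^2\ \sim\ \sup_F\E_F\{F(Y^*_{(r_p)})-p\}^2\ \sim\ \frac{\sigma_p^2}{n}.
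\]
The infimum is over all functions of the ORSS. The suprema may be taken over all continuous $F$, or over $\mathcal F_\delta$ provided that $\delta^2n\sigma_p^2\to\infty$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:ratio}, $F_\theta\in\mathcal F_\delta$ for $|\theta|\le\delta$. Put $\psi(\theta)=L(-\theta)$, so that $\Lambda_\theta(\psi(\theta))=p$ and $\zeta_p(F_\theta)=F_0^{-1}(\psi(\theta))$. Again by \eqref{eq:ratio},
\[
e^{-\delta}\sigma_p^2\le-\psi'(\theta)\le\sigma_p^2,\qquad
|F_\theta(\widehat\zeta)-p|\ge e^{-\delta}|F_0(\widehat\zeta)-\psi(\theta)| .
\]
Let $\nu$ be the prior with density $\delta^{-1}\cos^2\{\pi\theta/(2\delta)\}$ on $[-\delta,\delta]$. Its Fisher information is $\pi^2/\delta^2$. The ORSS density is absolutely continuous in $\theta$, so the van Trees inequality \citep{gl} gives
\[
\int_{-\delta}^\delta\E_\theta\{F_0(\widehat\zeta)-\psi(\theta)\}^2d\nu
\ge\frac{\bigl(\int_{-\delta}^\delta\psi'\,d\nu\bigr)^2}{\IO+\pi^2/\delta^2}
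\ge\frac{e^{-2\delta}\sigma_p^4}{n\sigma_p^2(1+\varepsilon)+\pi^2/\delta^2}.
\]
This proves \eqref{eq:lower}. For squared error, first clip $\widehat\zeta$ to the interval between the two stated quantiles. That interval contains $\zeta_p(F_\theta)$ for $|\theta|\le\delta$, so clipping does not increase the loss. After clipping, $\bar f\,|\widehat\zeta-\zeta_p(F_\theta)|\ge|F_0(\widehat\zeta)-\psi(\theta)|$, and the same inequality applies.

(b) Put $V=n\sigma_p^2$. By Proposition~\ref{prop:lf}, $V\to\infty$ and $\varepsilon\to0$. The lower bound follows from (a) with radius $\min(\delta,V^{-1/4})$.

For the upper bound, let $W=n\{F(Y^*_{(r_p)})-p\}/\sqrt V$, whose law does not depend on $F$. We must show that $\E W^2\to1$. Let $K(t)$ be the number of $U_{ri}$ not exceeding $t\in[0,1]$. It is a sum of independent Bernoulli variables, with mean $nt$ and variance $n\sigma_t^2$. Since $k^{-1}\sum_rb_r=1$, we have $|\sigma_t^2-\sigma_p^2|\le|t-p|$. At $t=p+z\sqrt V/n$,
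\[
\{W\le z\}=\{K(t)\ge r_p\},\qquad\E K(t)=np+z\sqrt V,\qquad|\Var K(t)-V|\le|z|\sqrt V .
\]
For fixed $z$, this $t$ eventually lies in $(0,1)$, because $V\le n\min(p,1-p)$. The Lindeberg theorem shows that $W$ converges in law to $N(0,1)$. Since $r_p-1<np\le r_p$, Bernstein's inequality gives, for $z\ge1$ and $V\ge1$,
\[
\Pr(|W|>z)\le2\exp\Bigl\{-\frac{z^2V}{2V+\frac83z\sqrt V}\Bigr\}\le2e^{-z/5}.
\]
(A tail for which $t\notin[0,1]$ is empty.) Hence $W^2$ is uniformly integrable, and $\E W^2\to1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:minimax} applies to all four RSS L-estimators of \citet{jzm}, including their ordering and interpolation step. It also applies to any version with weights chosen from the sorted data. The gains reported in their simulations concern particular smooth populations with $n\le50$, and are compatible with a first-order bound on the worst risk over a neighbourhood.
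\end{remark}

\subsection{Imperfect ranking}\label{sec:imp}

Suppose now that $U_{ri}=F(Y_{ri})$ has a known density $b_r$ that does not depend on $F$, and that ranking is consistent: $k^{-1}\sum_rb_r=1$. Assume that each $b_r$ is positive and locally absolutely continuous on $(0,1)$, with $\int v^2b_r'^2/b_r<\infty$. For example, these conditions hold when true ranks are misreported according to a doubly stochastic matrix, since then $v|b_r'|\le(k-1)b_r$. Define $g_r$, $\sigma_p^2$ and $\mathcal D$ from these densities.

\begin{proposition}
Under these assumptions, Theorem~\ref{thm:minimax}(b) holds for fixed $k$ and $p$ as $m\to\infty$.
\end{proposition}

\begin{proof}
Define the family by \eqref{eq:H} and \eqref{eq:family}; the bounds on $h$ and $H$, and \eqref{eq:ratio}, remain valid. Stratum $r$ is a location family with density $(b_rH)\circ L$ and score $S_r=h+Hb_r'/b_r$. This score is square integrable because $H\le2v$, so the family is regular. Put $A_r=\mathbf 1_{[0,p]}-g_r(p)$. Since $\sum_rb_r'=0$, the array $a=S-A$ lies in $\mathcal D$. As in \eqref{eq:decomp}, $\IO=n\sigma_p^2+\Delta(a)$. The proof of Theorem~\ref{thm:minimax} then applies once we show that $\Delta(a)=o(n)$.

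Let $\mathcal D_0$ consist of the bounded arrays in $\mathcal D$ with compact support in $(0,1)$. The proof of Lemma~\ref{lem:swap} did not use the form of $b_r$. For $a^0\in\mathcal D_0$, apply it with $\alpha_{j,j+1}=\sum_{r\le j}b_ra^0_r$ and with $\beta_{j,j+1}$ uniform on $[1/3,2/3]$. This gives $\Delta(a^0)=O(1)$. Since $\Delta^{1/2}$ is a seminorm bounded by $\sqrt n\,\|\cdot\|$, it suffices to show that $\mathcal D_0$ is dense in $\mathcal D$.

Suppose that $\tilde a\in\mathcal D$ is orthogonal to $\mathcal D_0$. Test it against arrays whose only nonzero entries are $\Phi/b_j$ and $-\Phi/b_{j+1}$, in positions $j$ and $j+1$, where $\Phi$ is bounded, compactly supported and integrates to zero. This shows that each $\tilde a_j-\tilde a_{j+1}$ is constant. So $\tilde a$ has the form $\gamma(u)+c_r$. It is then orthogonal to itself, and vanishes.
\end{proof}

\section{Numerical Comparisons}\label{sec6}

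For $k=2,\ldots,6$, the constants $\kappa_k$ are $6/7$, $5/6$, $14/17$, $21/26$ and $504/629$. As a specific model, consider the exponential scale family. Here $h(u)=-\log(1-u)-1$ and $h_j^2=(2j+1)/\{j(j+1)\}^2$. Formulas \eqref{eq:Ispec} and \eqref{eq:J} give $(J_3,I_3)\approx(1.7654,1.8082)$ and $(J_5,I_5)\approx(2.5595,2.6165)$.

Table~\ref{tab} evaluates the bounds for the three designs studied by \citet{jzm}, under perfect ranking. Five cycles already determine the information in the exponential model to within half a percent. In all three designs, no unbiased function of the ORSS can reduce the variance of the pooled empirical CDF by as much as 5\%.

\begin{table}[ht]
\centering
\caption{Bounds from Theorems~\ref{thm:main} and~\ref{thm:kappa} and Remark~\ref{rem:unb}, rounded outwards.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
&\multicolumn{2}{c}{$\IO/\IR$}&Efficiency of the pooled CDF among\\
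$(m,k)$&any model&exponential scale&unbiased functions of the ORSS\\
\midrule
$(5,3)$&$\ge0.833$&$[0.976,\,0.982]$&$\ge0.961$\\
$(5,5)$&$\ge0.807$&$[0.978,\,0.983]$&$\ge0.954$\\
$(10,5)$&$\ge0.807$&$[0.978,\,0.981]$&$\ge0.976$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec7}

Under perfect ranking, the labels of a balanced ranked set sample carry less than 23\% of its Fisher information, whatever the model and the set size. For quantiles, the information that survives sorting is already used in full, to first order, by a single pooled order statistic. A first-order improvement in the minimax sense of Theorem~\ref{thm:minimax} must therefore use the labels. The likelihood estimator analysed by \citet{dz} does use them, and its asymptotic variance is strictly smaller than that of the pooled CDF except when $k=2$ and $p=1/2$.

Several questions remain. The constant $\kappa$ is proved only for balanced designs with perfect ranking, and we do not know its analogue for unbalanced allocations. We have not optimized the absolute constant in Theorem~\ref{thm:local}. Finally, Theorem~\ref{thm:minimax} does not cover extreme quantiles with $np(1-p)$ bounded, and it does not distinguish between estimators that agree to first order. A second-order lower bound for the ORSS would show whether the Harrell--Davis weights can be improved.

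\end{document}
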